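\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vgamma}{\boldsymbol{\gamma}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\veps}{\boldsymbol{\epsilon}}
\newcommand{\mTheta}{\boldsymbol{\Theta}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
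\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Oracle Bounds for the\\ Sparse-Group Pliable Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse-group pliable Lasso (SGPL) of Davoudabadi et al.\ satisfies oracle-type prediction and estimation bounds under a group restricted eigenvalue condition and a cone condition. We derive both bounds, under the same hypotheses and with explicit constants, from one chain of inequalities borrowed from the analysis of the Dantzig selector. The penalty enters only through its slope in each coordinate. Our estimation constant grows linearly with the number of active predictors, as does the constant produced by the original argument. A counterexample shows that this growth is unavoidable: the estimation bound is false if its constant is required to be independent of the sparsity. Such a constant is available when the restricted eigenvalue condition holds at every support of the given size.
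\end{abstract}

\section{Introduction}

In many regression problems the effect of a predictor changes with other characteristics of the subject. The pliable Lasso of \citet{tibshirani2020} describes such changes through sparse interactions with modifying variables, and \citet{kim2021} adapt it to grouped variables. The sparse-group pliable Lasso (SGPL) of \citet{davoudabadi2026} selects both groups and individual predictors by combining four overlapping families of norms. Theorem~1 of that paper bounds the prediction and estimation errors of the SGPL, assuming a group restricted eigenvalue (GRE) condition on the design and a cone condition on the error.

The only earlier proof of this theorem known to us is the original one. It follows the usual route for penalized least squares, taken for the group Lasso by \citet{lounici2011} and for decomposable penalties by \citet{negahban2012}. One compares the objective at the estimator with the objective at the truth, expands the squares to obtain a basic inequality, and treats the active and inactive coefficients separately. This route calls for a comparison of the two penalty values, which \citet{davoudabadi2026} invoke but do not write out. Their last step also absorbs into the estimation constant a factor $1+\xi^2s$, where $s$ is the number of active predictors and $\xi$ is the cone constant.

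A more direct route is known for the Dantzig selector \citep{candes2007,bickel2009}. If the noise and the residual both have small inner product with every column of the design, then so does their difference, which is the error in the fitted values. \citet{ye2010} use this observation for the Lasso, \citet{zhang2012} use it for concave penalties, and \citet[Lemma~3.1]{lounici2011} record a block version.

In this article, we show that this observation is all that the SGPL theorem needs. The resulting proof has no basic inequality, no comparison of penalty values at the estimator and the truth, and no subdifferential calculus. It uses the GRE condition once, and both bounds are read off the same display. The technique is due to the authors cited above. Our contributions are its application to the SGPL and an example showing that the factor $1+\xi^2s$ has the correct order in $s$.

Section~\ref{sec:model} recalls the estimator, Section~\ref{sec:bounds} states the results and relates them to the original theorem, and Section~\ref{sec:discussion} closes with a discussion. Complete proofs are in the supplementary material that follows the references.

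\section{Sparse-group pliable Lasso}\label{sec:model}

\paragraph{Notation.}
The predictors $\vx_1,\ldots,\vx_p\in\mathbb{R}^n$ and the modifying variables $\vz_1,\ldots,\vz_K\in\mathbb{R}^n$ are fixed. Predictor $j$ has a main effect $\beta_j$ and interaction coefficients $\vtheta_j\in\mathbb{R}^K$, the $j$th column of $\mTheta$. Put $d=p(1+K)$, assume $d\ge2$, and stack the blocks $\vgamma_j=(\beta_j,\vtheta_j)$ into $\vgamma\in\mathbb{R}^d$. The matching columns $\vx_j$ and $\vx_j\odot\vz_k$ form the $n\times d$ matrix $\tX$. For $\vv\in\mathbb{R}^d$ and $\cT\subseteq\{1,\ldots,p\}$, write $\vv_\cT$ for the subvector of blocks indexed by $\cT$, and let $\|\vv_\cT\|_{2,1}=\sum_{j\in\cT}\|\vv_j\|_2$.

The predictors are split into $L$ groups of sizes $p_l$, and the modifying variables into $G$ groups of sizes $q_g$. The vector $\vgamma_{[l]}$ collects the blocks of predictor group $l$, and $\vtheta_{lg}$ collects the interactions between predictor group $l$ and modifier group $g$.

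\medskip
The response follows the model
\begin{equation}\label{eq:model}
\vy=\vy^*+\veps,\qquad \vy^*=\tX\vgamma^*,\qquad \veps\sim N(\mathbf{0},\sigma^2\mathbf{I}_n).
\end{equation}
The unpenalized intercept terms are discussed in Remark~\ref{rem:intercept}. For $\lambda>0$ and $\alpha\in[0,1]$, an SGPL estimator $\widehat\vgamma$ is any minimizer of
\begin{equation}\label{eq:sgpl}
\begin{aligned}
J(\vgamma)={}&\frac1{2n}\|\vy-\tX\vgamma\|_2^2+\lambda\alpha\|\vgamma\|_1\\
&+\lambda(1-\alpha)\Biggl(\sum_{j=1}^p\|\vgamma_j\|_2+\sum_{l=1}^L\sqrt{p_l}\,\|\vgamma_{[l]}\|_2
+\sum_{l=1}^L\sum_{g=1}^G\sqrt{\frac{q_g}{1+K}}\,\|\vtheta_{lg}\|_2\Biggr).
\end{aligned}
\end{equation}
We write $\widehat\vy=\tX\widehat\vgamma$ for the fit, $\vr=\vy-\widehat\vy$ for the residual and $\vdelta=\widehat\vgamma-\vgamma^*$ for the error, so that
\begin{equation}\label{eq:identity}
\widehat\vy-\vy^*=\tX\vdelta=\veps-\vr .
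\end{equation}
The active set is $\cH=\{j:\vgamma_j^*\ne\mathbf{0}\}$, and $s=|\cH|$. The penalty weights appear in our bounds through
\[
w=2+\max_{l}\sqrt{p_l}.
\]

\section{Oracle-type bounds}\label{sec:bounds}

We begin with the design condition of \citet{davoudabadi2026}. Given $\phi>0$, $\xi\ge1$ and a set $\cT$ of predictors, define the cone
\[
\cC(\cT)=\bigl\{\vv\in\mathbb{R}^d:\ \|\vv_{\cT^c}\|_{2,1}\le\xi\|\vv_\cT\|_{2,1}\bigr\}.
\]
The design satisfies $\mathrm{GRE}(\phi,\xi)$ \emph{at} $\cT$ if $n^{-1}\|\tX\vv\|_2^2\ge\phi^2\|\vv_\cT\|_2^2$ for all $\vv\in\cC(\cT)$.

\begin{assumption}[Normalization and GRE at the active set]\label{ass:gre}
Every column of $\tX$ has squared Euclidean norm at most $n$, and $\mathrm{GRE}(\phi,\xi)$ holds at $\cH$.
\end{assumption}

As in the original theorem, the cone condition $\vdelta\in\cC(\cH)$ is a hypothesis. All probability statements below concern the event
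\[
\cE=\bigl\{\|\tX^\top\veps\|_\infty\le n\lambda\bigr\}.
\]

\begin{theorem}[Prediction and estimation bounds]\label{thm:main}
Assume model~\eqref{eq:model} and Assumption~\ref{ass:gre}. Let $\lambda=A\sigma\sqrt{(\log d)/n}$ with $A\ge2$, and put
\[
C=A^2(1+w)^2(1+\xi)^2,\qquad C'=(1+\xi^2s)\,C .
\]
Then $\Pr(\cE)\ge1-2/d$, and on $\cE$ every minimizer of~\eqref{eq:sgpl} with $\vdelta\in\cC(\cH)$ satisfies
\begin{align}
\frac1n\|\widehat\vy-\vy^*\|_2^2&\le C\,\frac{\sigma^2s(1+K)\log d}{n\phi^2},\label{eq:pred}\\
\|\widehat\vbeta-\vbeta^*\|_2^2+\|\widehat\mTheta-\mTheta^*\|_F^2&\le C'\,\frac{\sigma^2s(1+K)\log d}{n\phi^4}.\label{eq:est}
\end{align}
The error on the active blocks, $\|\vdelta_\cH\|_2^2$, obeys~\eqref{eq:est} with $C$ in place of $C'$.
\end{theorem}
\begin{proof}
The argument is given in Section~\ref{supp:thm}.
\end{proof}

\begin{remark}[Relation to the original statement]\label{rem:constants}
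\citet{davoudabadi2026} assert \eqref{eq:pred} and~\eqref{eq:est}, with the same probability, for sufficiently large $A$ and for constants determined by $A$, $\alpha$, $\xi$ and the penalty weights. This can be read in two ways.

If the constants may depend on the whole list of weights, their statement follows from Theorem~\ref{thm:main}, because $s\le p=\sum_l(\sqrt{p_l})^2$. The factor $1+\xi^2s$ in $C'$ is exactly the one absorbed at the end of their proof.

The more natural reading is that the constants stay bounded when $A$, $\alpha$, $\xi$ are fixed and the weights are bounded. Theorem~\ref{thm:main} proves the prediction bound in this stronger sense. The estimation bound is false in this sense, as the next result shows.
\end{remark}

The example takes $K=0$, a case explicitly included in Remark~3 of the original paper. The cone condition holds in it for every response, so the conclusion does not depend on whether that hypothesis is imposed always or only with high probability.

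\begin{proposition}[The sparsity factor is necessary]\label{prop:lower}
Fix $A\ge2$ and $\sigma>0$, and take $K=0$, $\alpha=0$, $\xi=1$ and $\phi=1/20$. Let $m\ge2400$ be a multiple of $4$, let $n\ge p=m+2$, and choose $\lambda$ as in Theorem~\ref{thm:main}. There are a design, predictor groups of size at most two, and a true parameter with $s=m+1$ such that:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Design.} Assumption~\ref{ass:gre} holds.
\item \textbf{Cone condition.} For every $\vy\in\mathbb{R}^n$, every minimizer has $\vdelta\in\cC(\cH)$.
\item \textbf{Large error.} On $\cE$, every minimizer has $\|\vdelta\|_2\ge m\lambda/6000$.
\end{enumerate}
\end{proposition}
\begin{proof}
The construction is given in Section~\ref{supp:prop}.
\end{proof}

In this example, with probability at least $1-2/p$, the left side of~\eqref{eq:est} is at least a fixed multiple of $s^2\lambda^2$, while the right side equals $20^4A^{-2}C's\lambda^2$. Hence $C'$ must grow at least linearly in $s$, although every weight is $1$ or $\sqrt2$.

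The obstacle is that Assumption~\ref{ass:gre} concerns a single support. The classical Euclidean error bounds of \citet{bickel2009}, \citet{vandegeer2009} and \citet{lounici2011} all use restricted eigenvalues at further sets. With a hypothesis of that kind, the block form of an inequality of \citet[Lemma~2.3]{rudelson2011} removes the factor.

\begin{corollary}[A constant free of the sparsity]\label{cor:uniform}
If, in addition, $\mathrm{GRE}(\phi,\xi)$ holds at every set of $s$ predictors, then Theorem~\ref{thm:main} holds with $C'=(1+\xi)C$.
\end{corollary}
\begin{proof}
The deduction is given in Section~\ref{supp:cor}.
\end{proof}

\begin{remark}[Unpenalized terms]\label{rem:intercept}
The pliable model also contains an unpenalized part $\beta_0\mathbf{1}_n+\mathbf{Z}\vtheta_0$. The original theorem equates $\widehat\vy-\vy^*$ with $\tX\vdelta$, and so treats this part as already removed, as we do in~\eqref{eq:model}. If it is instead fitted jointly with $\vgamma$, let $\boldsymbol{\Pi}$ be the projection onto the orthogonal complement of $\mathbf{1}_n,\vz_1,\ldots,\vz_K$. The theorem and its proof then apply with $\boldsymbol{\Pi}\vy$ and $\boldsymbol{\Pi}\tX$ in place of $\vy$ and $\tX$, including in the GRE condition. Indeed, projection does not lengthen columns, and $(\boldsymbol{\Pi}\tX)^\top\boldsymbol{\Pi}\veps=(\boldsymbol{\Pi}\tX)^\top\veps$.
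\end{remark}

\section{Discussion}\label{sec:discussion}

Once the cone condition is assumed, the overlapping structure of the SGPL penalty plays no part in its oracle bounds. The proof needs only that the penalty is $w\lambda$-Lipschitz in each coordinate and that no change of a single coefficient lowers the objective. It therefore covers coordinatewise minimizers as well as global ones. With the appropriate $w$, it also covers the pliable Lasso and the group pliable Lasso.

The results also separate the roles of two design conditions. GRE at the true support controls the fitted values and the active coefficients at the rate $\sigma^2s(1+K)(\log d)/n$, but it allows an error of order $s\lambda$ to collect on one inactive predictor. GRE at every support of size $s$ excludes this and gives the same rate for the whole coefficient vector.

\newpage
\appendix
\begin{center}
{\Large Supplementary material}
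\end{center}

\section{Theoretical proofs}

\subsection{Theorem~\ref{thm:main}}\label{supp:thm}

\begin{proof}
Each entry of $\tX^\top\veps/n$ is a centered Gaussian with variance at most $\sigma^2/n$, so
\[
\Pr(\cE^c)\le2d\,e^{-n\lambda^2/(2\sigma^2)}=2d^{\,1-A^2/2}\le2/d .
\]

A coefficient occurs in at most one norm from each of the four families in~\eqref{eq:sgpl}. Moving a coefficient of group $l$ by $t$ therefore changes the penalty by at most
$\{\alpha+(1-\alpha)(1+\sqrt{p_l}+1)\}\lambda|t|\le w\lambda|t|$.
At a minimizer, no partial derivative of the loss can exceed $w\lambda$ in absolute value, since otherwise a small move in that coordinate would lower $J$. That is, $\|\tX^\top\vr/n\|_\infty\le w\lambda$.

Cauchy--Schwarz and the cone condition give
$\|\vdelta\|_1\le\sqrt{1+K}\,\|\vdelta\|_{2,1}\le(1+\xi)\sqrt{s(1+K)}\,\|\vdelta_\cH\|_2$.
Put $B=(1+w)(1+\xi)\lambda\sqrt{s(1+K)}$. On $\cE$, the GRE condition, identity~\eqref{eq:identity} and H\"older's inequality yield
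\begin{equation}\label{eq:chain}
\phi^2\|\vdelta_\cH\|_2^2
\;\le\;\frac1n\|\tX\vdelta\|_2^2
\;=\;\frac1n\vdelta^\top\tX^\top(\veps-\vr)
\;\le\;(1+w)\lambda\|\vdelta\|_1
\;\le\;B\|\vdelta_\cH\|_2 .
\end{equation}
The two ends give $\|\vdelta_\cH\|_2\le B/\phi^2$, and hence $n^{-1}\|\tX\vdelta\|_2^2\le B^2/\phi^2$. Since $B^2=C\sigma^2s(1+K)(\log d)/n$, these are the bound on the active blocks and~\eqref{eq:pred}. Finally, $\|\vdelta_{\cH^c}\|_2\le\|\vdelta_{\cH^c}\|_{2,1}\le\xi\sqrt s\,\|\vdelta_\cH\|_2$, so $\|\vdelta\|_2^2\le(1+\xi^2s)B^2/\phi^4$, which is~\eqref{eq:est}.
\end{proof}

\subsection{Proposition~\ref{prop:lower}}\label{supp:prop}

We make the inactive column a combination of active columns, a device familiar from examples of false selection by the Lasso \citep{zhao2006}.

\begin{proof}
Write $b=m+1$ and $a=m+2$, and use the groups $\{1\},\ldots,\{m\},\{a,b\}$. Choose $\vx_1,\ldots,\vx_m,\vx_b$ of squared norm $n$, orthogonal to each other and to $\mathbf{1}_n$, so that fitting an intercept has no effect. Set
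\[
\vx_a=\frac{0.9}{m}\sum_{j=1}^m\vx_j,\qquad
\beta_j^*=\begin{cases}4\lambda,&j\le3m/4,\\-\lambda/4,&3m/4<j\le m,\end{cases}
\qquad\beta_b^*=\frac{m\lambda}{144},\qquad\beta_a^*=0 .
\]
Thus $\cH^c=\{a\}$. After dividing the response, the noise and all coefficients by $\lambda$, we may take $\lambda=1$. The penalty is then
\[
2\sum_{j=1}^m|\beta_j|+|\beta_a|+|\beta_b|+\sqrt2\,\|(\beta_a,\beta_b)\|_2 .
\]
Fix a minimizer, and put $c_j=\vx_j^\top\vr/n$, $\bar c=m^{-1}\sum_{j\le m}c_j$ and $R=\|(\widehat\beta_a,\widehat\beta_b)\|_2$. By construction, $c_a=0.9\,\bar c$. Optimality in each coordinate gives $|c_b|\le1+\sqrt2$ and
\begin{align}
&|c_j|\le2,\ \text{ with } c_j=2\sign\widehat\beta_j\text{ if }\widehat\beta_j\ne0 &&(j\le m),\label{eq:optj}\\
&|c_a|\le1+\sqrt2\,|\widehat\beta_a|/R,\ \text{ with equality if }\widehat\beta_a\ne0 &&(\text{when }R>0).\label{eq:opta}
\end{align}

\textbf{(i) Design.}
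We have $\|\vx_a\|_2^2/n=0.81/m\le1$. If $\vv\in\cC(\cH)$, then $|v_a|\le\sqrt{m+1}\,\|\vv_\cH\|_2$, and so
\[
\frac{\|\tX\vv\|_2}{\sqrt n}\ge\|\vv_\cH\|_2-\frac{0.9\,|v_a|}{\sqrt m}
\ge\Bigl(1-0.9\sqrt{1+1/m}\Bigr)\|\vv_\cH\|_2\ge\frac{\|\vv_\cH\|_2}{20}.
\]

\textbf{(ii) Cone condition.}
We must show that $|\widehat\beta_a|\le\|\vdelta_\cH\|_1$, and may assume $\widehat\beta_a\ne0$. By \eqref{eq:optj} and~\eqref{eq:opta},
\[
1<1+\sqrt2\,|\widehat\beta_a|/R=0.9\,|\bar c|<2 .
\]
The right inequality gives $|\widehat\beta_a|\le|\widehat\beta_b|$, and the left gives $|\bar c|>10/9$.

For $j\le m$ we have $|c_j-2\sign\beta_j^*|\le16|\delta_j|$. Indeed, the left side never exceeds $4$, and it vanishes when $|\delta_j|<1/4$, because $\widehat\beta_j$ then has the sign of $\beta_j^*$. The $m$ numbers $2\sign\beta_j^*$ have mean $1$, so
\[
\frac19\le|\bar c-1|\le\frac{16}{m}\sum_{j=1}^m|\delta_j| .
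\]
Hence $\beta_b^*=m/144\le\sum_{j\le m}|\delta_j|$, and
$|\widehat\beta_a|\le|\widehat\beta_b|\le\beta_b^*+|\delta_b|\le\|\vdelta_\cH\|_1$.

\textbf{(iii) Large error.}
On $\cE$, the numbers $e_j=\vx_j^\top\veps/n$ lie in $[-1,1]$. By~\eqref{eq:identity}, $\delta_b=e_b-c_b$, so $|\delta_b|\le4$ and $R\ge m/144-4\ge m/200$.

Suppose that $|\widehat\beta_a|<m/6000$. Then \eqref{eq:opta} gives $|c_a|\le1+\sqrt2/30<1.05$. On the other hand, for $j\le m$, identity~\eqref{eq:identity} gives
\[
\widehat\beta_j+c_j=\beta_j^*+e_j-0.9\,\widehat\beta_a/m\ge\beta_j^*-1.05 .
\]
By~\eqref{eq:optj}, $c_j$ is the point of $[-2,2]$ nearest to $\widehat\beta_j+c_j$. Thus $c_j=2$ for $j\le3m/4$, and $c_j\ge-1.3$ for $3m/4<j\le m$. It follows that
\[
c_a=0.9\,\bar c\ge0.9\Bigl(\frac34\cdot2-\frac14\cdot1.3\Bigr)=1.0575,
\]
a contradiction. Therefore $\|\vdelta\|_2\ge|\widehat\beta_a|\ge m/6000$, and restoring the scale $\lambda$ proves~(iii).
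\end{proof}

\subsection{Corollary~\ref{cor:uniform}}\label{supp:cor}

\begin{proof}
If $s=0$, the cone condition forces $\vdelta=\mathbf{0}$. Otherwise, let $\cT$ index $s$ blocks of $\vdelta$ with the largest Euclidean norms. Then $\|\vdelta_\cT\|_{2,1}\ge\|\vdelta_\cH\|_{2,1}$ and $\|\vdelta_{\cT^c}\|_{2,1}\le\|\vdelta_{\cH^c}\|_{2,1}$, so $\vdelta\in\cC(\cT)$. The derivation of~\eqref{eq:chain} used only the size of $\cH$, the cone condition and GRE. It therefore applies to $\cT$ and gives $\|\vdelta_\cT\|_2\le B/\phi^2$ on $\cE$. Moreover,
\[
\|\vdelta_{\cT^c}\|_2^2\le\frac{\|\vdelta_\cT\|_{2,1}}{s}\,\|\vdelta_{\cT^c}\|_{2,1}
\le\frac{\xi}{s}\|\vdelta_\cT\|_{2,1}^2\le\xi\|\vdelta_\cT\|_2^2,
\]
because each block norm outside $\cT$ is at most the average block norm in $\cT$. Hence $\|\vdelta\|_2^2\le(1+\xi)B^2/\phi^4$.
\end{proof}

\end{document}
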